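# Particle Semi-Implicit Variational Inference without a Regularized Logarithm: Well-Posedness and Sharp Propagation of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Variational Inference (PVI) fits a semi-implicit distribution by discretizing a Euclidean–Wasserstein gradient flow. Its existing theory concerns a surrogate flow in which $\log q$ is replaced by $\log(q+\gamma)$ with $\gamma>0$, although the method is run with $\gamma=0$. We prove existence, uniqueness and propagation of chaos at $\gamma=0$, allowing unbounded scores and kernels whose means and covariances are smooth neural networks. With $M$ particles and a sub-Gaussian initialization, the squared error is at most $M^{-1}\exp(C\sqrt{\log M})$ in every dimension. We show by example that this order is attained, whereas each fixed $\gamma>0$ gives $O(1/M)$. The upper bound extends to the time-discretized algorithm with Monte Carlo gradients.

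## 1 Introduction

Variational inference approximates a Bayesian posterior $p(x|y)\propto p(x,y)$ by minimizing a free energy over a family of distributions. In semi-implicit variational inference (Yin and Zhou, 2018), the family consists of the mixtures
$$q_{\theta,r}(x)=\int k_\theta(x|z)\,r(\mathrm dz),$$
where $k_\theta$ is a kernel with parameter $\theta\in\mathbb R^{d_\theta}$ and $r$ is a mixing distribution on $\mathbb R^{d_z}$. Lim and Johansen (2024) proposed to optimize $\theta$ and $r$ jointly along a gradient flow, with $r$ represented by $M$ particles. They named the method Particle Variational Inference (PVI).

The drift of this flow involves $\nabla q_{\theta,r}/q_{\theta,r}$, which is hard to control where $q_{\theta,r}$ is small. Lim and Johansen therefore insert a constant $\gamma>0$ into the logarithm of the free energy. For the modified flow, and under a bounded-score condition, they obtain existence, uniqueness and propagation of chaos without a rate. They identify the exclusion of $\gamma=0$ as the main limitation of their work.

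We make four contributions: (1) we prove that the flow is globally well posed for every $\gamma\ge0$, with no bounded-score condition and only local control in $\theta$; (2) we prove propagation of chaos at rate $M^{-1+o(1)}$ uniformly down to $\gamma=0$, and at rate $1/M$ for fixed $\gamma>0$; (3) we bound the errors due to time discretization, Monte Carlo gradients and $\gamma$ itself; (4) we prove a matching lower bound at $\gamma=0$, so the true flow and its surrogate have different worst-case rates.

Section 2 defines the dynamics. Section 3 states the upper bounds, and Section 4 the lower bound. Earlier work, including the origin of the techniques we use, is discussed in App. A.

## 2 On the PVI flow and its regularization

We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle x\rangle=1+|x|$, and $w=(\theta,z)$. The kernel is reparameterized: $k_w=k_\theta(\cdot|z)$ is the density of $\phi_w(\epsilon)\in\mathbb R^{d_x}$, where $\epsilon\sim p_k$. Set $V=-\log p(\cdot,y)$ and $f_\gamma(u)=u\log(u+\gamma)$, and define
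$$\mathcal E(q)=\int \big(f_\gamma(q)+Vq\big)\,\mathrm dx,\qquad U_q=f_\gamma'(q)+V,\qquad \Psi_q(w)=\int k_wU_q\,\mathrm dx .$$
At $\gamma=0$, $\mathcal E$ is the negative evidence lower bound. The objective of PVI is $\mathcal E(q_{\theta,r})+\lambda_r\mathsf{KL}(r,p_0)+\lambda_\theta\mathsf R(\theta)$, for a reference density $p_0$ and a penalty $\mathsf R$. Its gradient flow is
$$
\begin{aligned}
\mathrm d\theta_t&=-\Big[\int\nabla_\theta\Psi_{q_t}(\theta_t,z)\,r_t(\mathrm dz)+\lambda_\theta\nabla\mathsf R(\theta_t)\Big]\mathrm dt,\\
\mathrm dZ_t&=\big[-\nabla_z\Psi_{q_t}(\theta_t,Z_t)+\lambda_r\nabla\log p_0(Z_t)\big]\mathrm dt+\sqrt{2\lambda_r}\,\mathrm dW_t,
\end{aligned}\tag{1}
$$
where $r_t=\mathrm{Law}(Z_t)$ and $q_t=q_{\theta_t,r_t}$. This is the PVI flow when $\gamma=0$, and the surrogate $\gamma$-PVI flow when $\gamma>0$. A solution on $[0,T]$ is a continuous adapted process with deterministic $\theta_t$ and $\sup_t\mathbb E|Z_t|^2<\infty$.

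The *particle system* $(\theta^M_t,Z^M_{t,1},\dots,Z^M_{t,M})$ replaces $r_t$ in (1) by $\frac1M\sum_m\delta_{Z^M_{t,m}}$. It starts from $\theta_0$ and independent $Z_{0,m}\sim r_0$, and is driven by independent Wiener processes $W_{t,m}$.

The *algorithm* is the Euler–Maruyama scheme for this system with step size $\eta$, in which $\nabla_w\Psi_q(w)$ is replaced by the pathwise estimator
$$\frac1L\sum_{l=1}^L\nabla_w\phi_w(\epsilon_l)\,\nabla U_q(\phi_w(\epsilon_l)).\tag{2}$$
The samples $\epsilon_l\sim p_k$ are independent, drawn afresh at each step, and shared by the particles. Between grid times we interpolate by holding the drift fixed.

Besides $\gamma>0$, the existing analysis has two restrictions that matter in practice. First, it bounds $\nabla_w\phi$ uniformly in $w$, which rules out a learned linear term in the mean. Second, its score condition forces $\mathbb E|\nabla V(\phi_w(\epsilon))|$ to be bounded in $w$, which fails for a Gaussian target and the kernel $\mathcal N(z,I)$. We remove both.

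## 3 Theoretical analysis

Fix $T,K>0$, and let $\gamma,\lambda_r,\lambda_\theta\in[0,K]$.

**Assumption 1** (Regularity of $V$, $p_0$ and $\mathsf R$). The evidence $p(y)$ is finite, and $V$, $\log p_0$ and $\mathsf R$ have Lipschitz gradients.

**Assumption 2** (Regularity of the kernel). We have $p_k=e^{-h}$, where $\nabla h$ is $K$-Lipschitz and $h(\epsilon)\ge|\epsilon|/K-K$. The map $(w,\epsilon)\mapsto\phi_w(\epsilon)$ is $C^2$, each $\phi_w$ is a diffeomorphism of $\mathbb R^{d_x}$, and $|\phi_0(\epsilon)|+|\nabla_\epsilon\phi_0(\epsilon)|\le K\langle\epsilon\rangle$. There is $\kappa\ge0$, and for each $\rho$ a constant $K_\rho$, such that for $|\theta|\le\rho$,
$$
\begin{aligned}
|(\nabla_\epsilon\phi)^{-1}|+|\nabla_\epsilon^2\phi|&\le K_\rho,\\
|\nabla_z\phi|+|\nabla_{(z,\epsilon)}\nabla_z\phi|&\le K_\rho\langle\epsilon\rangle,\\
|\nabla_\theta\phi|+|\nabla_{(\theta,z,\epsilon)}\nabla_\theta\phi|&\le K_\rho\langle z\rangle^\kappa\langle\epsilon\rangle .
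\end{aligned}
$$
We call the kernel *uniform* if $\kappa=0$ and $K_\rho$ does not depend on $\rho$.

**Assumption 3** (Tails of $r_0$). For some $\beta\in(1,2]$, $\int\exp(|z|^\beta/K)\,r_0(\mathrm dz)\le K$.

Assumption 1 is that of Lim and Johansen. Assumption 2 holds for the kernel architectures in their experiments once the activations are smooth (App. B). A Gaussian initialization satisfies Assumption 3 with $\beta=2$.

Constants $C$ may change from line to line. They depend on $T,K,\beta,\theta_0,V,p_0,\mathsf R$, the dimensions and the kernel. They do not depend on $M,L,\eta,\gamma,\lambda_r,\lambda_\theta$, or otherwise on $r_0$. For $\delta\in(0,1/2]$, write
$$\Lambda(\delta)=\exp\big(C(\log 1/\delta)^{1/\beta}\big).$$
This factor is $\delta^{-o(1)}$ as $\delta\to0$. Enlarging $C$ absorbs constants and powers of $\log(1/\delta)$ into it.

**Proposition 1** (Existence and uniqueness). *Under Assumptions 1–3, for every $\gamma\in[0,K]$, the flow (1) has a unique solution on $[0,T]$, and $\sup_t|\theta_t|\le C$. The particle system has a unique solution until $|\theta^M_t|$ explodes.*

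App. C.2 contains the proof. Let $Z_{t,m}$ be the solution of (1) driven by $(Z_{0,m},W_{\cdot,m})$, and put
$$D_M=\sup_{t\le T}\Big\{|\theta_t-\theta_t^M|^2+\frac1M\sum_{m=1}^M|Z_{t,m}-Z^M_{t,m}|^2\Big\},$$
with $D_M=\infty$ in case of explosion. Lim and Johansen prove propagation of chaos by showing that $\mathbb ED_M\to0$ when $\gamma>0$. Our main result is the following.

**Proposition 2** (Propagation of chaos). *Under Assumptions 1–3, the following hold for $M\ge2$.*

*(i) For every $\gamma\in[0,K]$, including $\gamma=0$,*
$$\mathbb E[1\wedge D_M]\le\frac{\exp\big(C(\log M)^{1/\beta}\big)}{M}.$$

*(ii) If $\gamma>0$, then $\mathbb E[1\wedge D_M]\le C_\gamma/M$, where $C_\gamma$ may also depend on $\gamma$.*

*(iii) If the kernel is uniform, there is no explosion, and (i) and (ii) hold for $\mathbb ED_M$.*

The proof is in App. C.3. By exchangeability,
$$\mathsf W_2^2\big(\mathrm{Law}(Z^M_{t,1},\dots,Z^M_{t,j}),r_t^{\otimes j}\big)\le j\,\mathbb ED_M,$$
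so part (iii) also controls the marginals.

Two observations replace the Lipschitz estimates used for $\gamma>0$. Because $\mathcal E$ is convex in $q$, the interaction has a favourable sign when two solutions are compared. Also, up to logarithms, the drift depends on $q$ through the Hellinger distance, and an $M$-sample mixture has squared Hellinger error nearly $1/M$. The same observations yield two further bounds, proved in App. C.4 and App. C.5.

**Proposition 3** (Error of the algorithm). *Under Assumptions 1–3, define $\widehat D$ as $D_M$ with the algorithm in place of the particle system. If $\delta=1/M+\eta\le1/2$, then $\mathbb E[1\wedge\widehat D]\le\delta\Lambda(\delta)$ for every $L\ge1$ and $\gamma\in[0,K]$.*

**Proposition 4** (Convergence of the surrogate flows). *Under Assumptions 1–3, let $(\theta^\gamma_t,Z^\gamma_t)$ solve (1), with the same initial condition and noise for all $\gamma$. For $0<\gamma\le\min(K,1/2)$,*
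$$\sup_{t\le T}\big\{|\theta^\gamma_t-\theta^0_t|^2+\mathbb E|Z^\gamma_t-Z^0_t|^2\big\}\le\gamma\Lambda(\gamma).$$

## 4 Sharpness of the rate

The extra factor in Proposition 2(i) already appears for a Gaussian target and a Gaussian kernel with a skip connection. Take $d_z=d_x=2$ and
$$V(x)=\tfrac12|x|^2,\quad k(\cdot|z)=\mathcal N(\mu(z),I),\quad\mu(s,u)=(s+\cos u,\,u),\quad\lambda_r=\lambda_\theta=0,\quad T=\tfrac1{100}.\tag{3}$$
Assumptions 1 and 2 hold, and the kernel is uniform.

**Proposition 5** (Lower bound). *Consider the model (3) with $\gamma=0$, and let $\beta\in(1,2]$. For every sufficiently large integer $M_1$ there is an $r_0$ satisfying Assumption 3 with $K=200$ such that*
$$\mathbb ED_M\ \ge\ \mathsf W_2^2\big(\mathrm{Law}(Z^M_{T,1}),r_T\big)\ \ge\ \frac{\exp\big((\log M)^{1/\beta}/200\big)}{M}$$
*for $M=M_1$ and for infinitely many other $M$.*

App. D gives the construction. For this model, the worst-case error over initial laws satisfying Assumption 3 with $K=200$ is therefore
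$$M^{-1}\exp\big(\Theta((\log M)^{1/\beta})\big)\quad\text{at }\gamma=0,$$
while it is $O(1/M)$ for each $\gamma>0$. The reason is that $\nabla\log q$ is unchanged when $q$ is rescaled. At $\gamma=0$, a single particle exerts a force of order $1/n$ on an isolated group of $n$ particles, however small $n/M$ is. A group far in the tail can then amplify this force.

## 5 Conclusion, Limitations, and Future Work

We have shown that the unmodified PVI flow is well posed, and we have determined the worst-case order of its particle approximation error.

Our hypotheses and those of Lim and Johansen are not nested. We drop $\gamma>0$, the bounded score and the global bounds in $\theta$. In return, we require light tails for $r_0$ and $p_k$, a Lipschitz $\nabla\log p_k$, and a nondegenerate $C^2$ reparameterization. Non-smooth activations and adaptive preconditioners are not covered, and the constants depend on $T$. The lower bound uses $\lambda_r=0$. Whether a fixed $\lambda_r>0$ restores the rate $1/M$ remains open.

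## References

Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

Bolley, F., Cañizo, J. A., and Carrillo, J. A. (2011). Stochastic mean-field limit: non-Lipschitz forces and swarming. *Math. Models Methods Appl. Sci.*, 21.

Carrillo, J. A., Esposito, A., Skrzeczkowski, J., and Wu, J. S.-H. (2024). Nonlocal particle approximation for linear and fast diffusion equations. arXiv:2408.02345.

Coghi, M., Deuschel, J.-D., Friz, P., and Maurelli, M. (2020). Pathwise McKean–Vlasov theory with additive noise. *Ann. Appl. Probab.*, 30.

Crucinio, F. R., De Bortoli, V., Doucet, A., and Johansen, A. M. (2024). Solving a class of Fredholm integral equations of the first kind via Wasserstein gradient flows. *Stochastic Process. Appl.*, 173.

Gangbo, W., Mészáros, A. R., Mou, C., and Zhang, J. (2022). Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. *Ann. Probab.*, 50.

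Huix, T., Korba, A., Durmus, A., and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49.

Lim, J. N. and Johansen, A. M. (2024). Particle semi-implicit variational inference. *NeurIPS*. arXiv:2407.00649.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23.

Yin, M. and Zhou, M. (2018). Semi-implicit variational inference. *ICML*.

## A Related work

We review three areas: flows of mixture free energies, rates for propagation of chaos, and the tools that we borrow.

The closest result is that of Lim and Johansen (2024), whose regularization parallels that of Crucinio et al. (2024). Work at $\gamma=0$ has treated fixed convolution kernels without noise. For Gaussian kernels, Huix et al. (2024) prove approximation bounds and a descent lemma whose smoothness constant grows with the number of particles. Carrillo et al. (2024) construct weak solutions for the flow of a smoothed entropy, and obtain particle approximations from semiconvexity on compactly supported measures. Neither paper treats a learned or nonlinear kernel.

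For interactions that are nonlinear in the measure, Arnese and Lacker (2026) prove that $j$-particle marginals have relative entropy $O(j^2/M^2)$. They assume nondegenerate noise and a drift with bounded derivatives of orders one to six, which excludes the generality considered here. Bolley et al. (2011) obtain rates close to $1/M$ for locally Lipschitz pairwise forces under exponential moment bounds. The truncation (10) below is their device.

Viewing a particle system as a McKean–Vlasov equation on a finite probability space is Tanaka's idea, developed by Coghi et al. (2020). The passage from convexity in the measure to a one-sided estimate has a counterpart in mean field games (Gangbo et al., 2022). For Gaussian location mixtures, the score inequality (12) appears in Jiang and Zhang (2009). Our comparison of squared log-ratios with the Hellinger distance is in the spirit of Wong and Shen (1995).

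## B On Assumption 2

Let $g_\theta(z)$ be a feed-forward network, possibly with skip connections, whose activations are $C^2$ with bounded first and second derivatives. For $|\theta|\le\rho$,
$$|\nabla_zg|+|\nabla_z^2g|\le C_\rho,\qquad|g|+|\nabla_\theta g|+|\nabla_z\nabla_\theta g|\le C_\rho\langle z\rangle,\qquad|\nabla_\theta^2g|\le C_\rho\langle z\rangle^2 .$$
Indeed, these bounds hold for $g=z$. By the chain rule they are preserved by sums, by affine layers with weights in $\theta$, and by the activations.

Consequently $\phi_w(\epsilon)=\mu_\theta(z)+S_\theta(z)\epsilon$ satisfies Assumption 2 with $\kappa=2$ whenever $\mu$ and $S$ obey these bounds and $|S^{-1}|\le C_\rho$. The scale may be any invertible $C^2$ matrix function of $\theta$, such as a matrix exponential. It may also be diagonal with entries $\mathrm{softplus}(g_\theta(z))+c$, where $c>0$. The noise may be Gaussian or have independent logistic coordinates.

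## C Proofs in Section 3

### C.1 A common formulation

An *input* is a random continuous path $\zeta:[0,T]\to\mathbb R^{d_z}$ on a probability space with expectation $\mathsf E$. Put $\Xi=1+\sup_t|\zeta_t|$.

For the flow, $\zeta_t=Z_0+\sqrt{2\lambda_r}W_t$ and $\mathsf E=\mathbb E$. Assumption 3 and the Gaussian tail of $\sup_t|W_t|$ give constants $\alpha,K_0>0$ with $\mathbb Ee^{2\alpha\Xi^\beta}\le K_0$. Call an input *admissible* if $\mathsf Ee^{\alpha\Xi^\beta}\le K_0+1$.

For the particle system, fix an outcome and let $\mathsf E$ be the average over $m\in\{1,\dots,M\}$, with $\zeta_t(m)=Z_{0,m}+\sqrt{2\lambda_r}W_{t,m}$. Let $G$ be the event that this input is admissible. Chebyshev's inequality gives $\mathbb P(G^c)\le K_0/M$.

Pairs $X=(\theta,Z)$ form a Hilbert space with norm $\|X\|^2=|\theta|^2+\mathsf E|Z|^2$. Let $q_X=\mathsf Ek_X$ and
$$\mathsf b(X;q)=\big(-\mathsf E\nabla_\theta\Psi_q(X)-\lambda_\theta\nabla\mathsf R(\theta),\ -\nabla_z\Psi_q(X)+\lambda_r\nabla\log p_0(Z)\big).$$
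Write $\mathsf b(X)=\mathsf b(X;q_X)$. A path has *residual* $e$ if
$$X_t=(\theta_0,\zeta_t)+\int_0^t\big(\mathsf b(X_s)+e_s\big)\,\mathrm ds .$$
The flow and the particle system both have residual zero. We work on the closed convex sets
$$\mathcal B_{\rho,N}=\{X:|\theta|\le\rho,\ |Z|\le N\Xi\},$$
and write $\mathsf H^2(q,\tilde q)=\int(\sqrt q-\sqrt{\tilde q})^2$. The next two propositions are proved in App. C.6, independently of App. C.2–C.5.

**Proposition 6** (Regularity of the drift). *Let the input be admissible, $X,X'\in\mathcal B_{\rho,N}$ and $\delta\in(0,1/2]$. Let $\tilde q=q_{\tilde\theta,\tilde r}$, where $|\tilde\theta|\le\rho$ and $\int|z|^2\,\mathrm d\tilde r\le C$. With constants that also depend on $\rho$ and $N$:*

*(a) $\langle\mathsf b(X)-\mathsf b(X'),X-X'\rangle\le C(\log1/\delta)^{1/\beta}\|X-X'\|^2+C\delta$.*

*(b) $\|\mathsf b(X)-\mathsf b(X;\tilde q)\|^2\le\Lambda(\delta)\big(\mathsf H^2(q_X,\tilde q)+\delta\big)$.*

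*(c) $\mathsf H(q_X,q_{X'})\le C\|X-X'\|$, and $\|\mathsf b(X)-\mathsf b(X')\|^2\le\Lambda(\delta)\big(\|X-X'\|^2+\delta\big)$.*

*(d) $\int\langle x\rangle^2\min(q_X,\delta)\,\mathrm dx\le\delta\Lambda(\delta)$.*

Let $\partial_i$ denote differentiation in the $i$th coordinate of $w$. Put $c_i=1$ for coordinates of $z$, and $c_i=\langle z\rangle^\kappa$ for coordinates of $\theta$.

**Proposition 7** (Pointwise bounds). *Let $|\theta|,|\theta'|\le\rho$, $w=(\theta,z)$, $q=q_{\theta',r}$ and $\mathfrak m=|\theta'|+(\int|z'|^2\,r(\mathrm dz'))^{1/2}<\infty$. With constants $B,C$ that depend on $\rho$ only through $K_\rho$:*

*(a) $k_w\le B$, and $\int k_w(\partial_i\log k_w)^2\le Cc_i^2$.*

*(b) $\log(B/q(x))+|\nabla\log q(x)|^2\le C(\langle x\rangle+\mathfrak m)^2$.*

*(c) $\Psi_q$ is $C^2$, with $|\partial_i\Psi_q(w)|\le Cc_i(\langle w\rangle+\mathfrak m)$ and $|\partial_i\partial_j\Psi_q(w)|\le Cc_ic_j(\langle w\rangle+\mathfrak m)$.*

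*(d) For any other such mixture $\tilde q$, $|\partial_i\Psi_q(w)-\partial_i\Psi_{\tilde q}(w)|^2\le Cc_i^2\int k_w(U_q-U_{\tilde q})^2$.*

We record two consequences for admissible inputs.

*Growth.* If $|\theta|\le\rho$, Proposition 7(c) bounds the $Z$-component of $\mathsf b(X)$ by $C(\langle Z\rangle+(\mathsf E|Z|^2)^{1/2})$. Apply Grönwall's inequality, first in $L^2$ and then pointwise. This gives $N=N(\rho)$ such that solutions and their Euler schemes stay in $\mathcal B_{\rho,N}$ until $|\theta_t|$ exceeds $\rho$. On that set, the two components of $\mathsf b$ are bounded by $C$ and $C\Xi$.

*Stability.* Let $X,X'$ be paths in $\mathcal B_{\rho,N}$ on $[0,\tau]$, with the same input and residuals $e,e'$. Their difference is absolutely continuous, and Proposition 6(a) gives
$$\tfrac{\mathrm d}{\mathrm dt}\|X_t-X'_t\|^2\le C(\log1/\delta)^{1/\beta}\|X_t-X'_t\|^2+C\delta+\|e_t-e'_t\|^2 .$$
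Hence, for every $\delta\in(0,1/2]$,
$$\sup_{t\le\tau}\|X_t-X_t'\|^2\le\Lambda(\delta)\Big(\delta+\int_0^\tau\|e_t-e'_t\|^2\,\mathrm dt\Big).\tag{4}$$

### C.2 Proof of Proposition 1

**Uniqueness.** Two solutions on a compact interval lie in a common $\mathcal B_{\rho,N}$. Letting $\delta\to0$ in (4) shows that they coincide.

**Existence up to an exit time.** Fix $\rho>|\theta_0|$. Write $\underline t=\eta\lfloor t/\eta\rfloor$, and define
$$X^\eta_t=(\theta_0,\zeta_t)+\int_0^t\mathsf b(X^\eta_{\underline s})\,\mathrm ds .$$
Let $\tau_\eta$ be the first time that $|\theta^\eta_t|=\rho$, or $T$ if there is none. For $t\le\tau_\eta$, the residual is $\mathsf b(X^\eta_{\underline t})-\mathsf b(X^\eta_t)$, and
$$\|X^\eta_t-X^\eta_{\underline t}\|^2\le C\eta^2+2\mathsf E|\zeta_t-\zeta_{\underline t}|^2 .$$
The right side tends to zero uniformly in $t$, by dominated convergence. Proposition 6(c) and (4) give, for every $\delta$,
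$$\limsup_{\eta,\eta'\to0}\ \sup_{t\le\tau_\eta\wedge\tau_{\eta'}}\|X^\eta_t-X^{\eta'}_t\|^2\le\delta\Lambda(\delta).$$
Thus the left side is zero.

Take a subsequence with $\tau_\eta\to\tau$. The drift is bounded on $\mathcal B_{\rho,N}$, and continuous there by Proposition 6(c). The limit of the schemes is therefore a solution on $[0,\tau)$, and it extends to $\tau$. Since the $\theta^\eta$ are uniformly Lipschitz up to $\tau_\eta$, either $\tau=T$ or $|\theta_\tau|=\rho$. The solution is an adapted function of the input because the schemes are.

Every input on $\{1,\dots,M\}$ is admissible after enlarging $K_0$. Letting $\rho\to\infty$ therefore proves the claim about the particle system. For the flow, it remains to bound $\theta_t$ on $[0,\tau]$ independently of $\rho$.

**An energy inequality.** Let $b_t$ be the drift of $Z_t$. Convexity of $f_\gamma$ gives
$$\mathcal E(q_t)-\mathcal E(q_s)\le\int U_{q_t}(q_t-q_s)=\mathbb E[\Psi_{q_t}(X_t)-\Psi_{q_t}(X_s)].$$
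Apply Itô's formula to the fixed $C^2$ function $\Psi_{q_t}$, sum over a partition, and let its mesh vanish. This yields
$$\mathcal E(q_t)-\mathcal E(q_s)\le\int_s^t\mathbb E\big[\nabla_\theta\Psi_{q_u}(X_u)\cdot\dot\theta_u+\nabla_z\Psi_{q_u}(X_u)\cdot b_u+\lambda_r\Delta_z\Psi_{q_u}(X_u)\big]\mathrm du.\tag{5}$$
To justify the limit, note that $q_t(x)$ and $\nabla q_t(x)$ are continuous in $t$ by bounded convergence. By (13) below, so are the first two derivatives of $\Psi_{q_t}$ at each $w$. Proposition 7(c) dominates the integrands by a power of $\Xi$.

Let $\xi$ be an independent standard Gaussian vector and $\sigma\in(0,1]$. Let $r^\sigma_t$ be the density of $Z^\sigma_t=Z_t+\sigma\xi$, and put $S_t=\nabla\log r_t^\sigma(Z_t^\sigma)$. Proposition 7 does not use $p(y)<\infty$. Hence the derivation of (5) also applies to the kernel $\mathcal N(z,\sigma^2I)$ with $V=0$ and $\gamma=0$. Writing $\mathrm{Ent}(r)=\int r\log r$ and using (13), we obtain
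$$\mathrm{Ent}(r^\sigma_t)-\mathrm{Ent}(r^\sigma_s)\le\int_s^t\mathbb E\big[S_u\cdot b_u-\lambda_r|S_u|^2\big]\mathrm du.\tag{6}$$

**The bound on $\theta_t$.** In this step, constants do not depend on $\rho$. Define
$$\mathcal L_t=\mathcal E(q_t)+|\theta_t|^2+(1+K)\mathbb E|Z_t|^2+\lambda_r\mathrm{Ent}(r_t^\sigma).$$
We have $\mathcal E\ge-\log p(y)$, and comparison with a Gaussian gives $\mathrm{Ent}(r_t^\sigma)\ge-\mathbb E|Z_t|^2-C$. Thus $\mathcal L_t\ge\|X_t\|^2-C$.

Put $\Phi_t(z)=\Psi_{q_t}(\theta_t,z)+(1+K)|z|^2$, and set
$$g_t=\nabla\Phi_t(Z_t),\qquad g_t^\sigma=\nabla\Phi_t(Z^\sigma_t),\qquad a_t=\mathbb E\nabla_\theta\Psi_{q_t}(X_t)+2\theta_t .$$
Below, $o(1)$ tends to zero in $L^1(0,\tau)$ as $\sigma\to0$, for the fixed solution. The functions $\nabla\Phi_t$ and $\nabla^2\Phi_t$ are continuous with linear growth. Hence $\mathbb E|g_t^\sigma-g_t|^2=o(1)$, and integration by parts gives
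$$\mathbb E\Delta\Phi_t(Z_t)=\mathbb E\Delta\Phi_t(Z^\sigma_t)+o(1)=-\mathbb E[g^\sigma_t\cdot S_t]+o(1).$$
By (5), (6) and Itô's formula for $|Z_t|^2$, increments of $\mathcal L$ are bounded above by integrals of
$$
\begin{aligned}
&a\cdot\dot\theta+\mathbb E\big[g\cdot b+\lambda_r(b-g^\sigma)\cdot S-\lambda_r^2|S|^2\big]+o(1)\\
&\qquad\le a\cdot\dot\theta+\mathbb E\big[g\cdot b+\tfrac14|b-g^\sigma|^2\big]+o(1)\\
&\qquad\le\tfrac14|a+\dot\theta|^2+\tfrac14\mathbb E|b+g|^2+o(1).
\end{aligned}
$$
The terms involving $\Psi$ now cancel:
$$a+\dot\theta=2\theta-\lambda_\theta\nabla\mathsf R(\theta),\qquad b+g=\lambda_r\nabla\log p_0(Z)+2(1+K)Z .$$
Consequently, for $s\le t\le\tau$,
$$\|X_t\|^2\le\sup_{\sigma\le1}\mathcal L_s+C+C\int_s^t\|X_u\|^2\,\mathrm du.\tag{7}$$

The growth bound with radius $|\theta_0|+1$ gives a constant $t_0>0$ such that $X_t\in\mathcal B_{|\theta_0|+1,C}$ for $t\le t_0\wedge\tau$. If $\tau\le t_0$, the bound on $\theta_t$ follows. Otherwise we use (7) with $s=t_0$. The first three terms of $\mathcal L_{t_0}$ are at most $C$, and the last vanishes if $\lambda_r=0$.

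For $\lambda_r>0$, we use the following form of Girsanov's theorem (Lehec, 2013, Proposition 1). For an adapted drift $u$, the law of $W+\int u\,\mathrm dt$ has relative entropy at most $\frac12\mathbb E\int|u|^2\,\mathrm dt$ with respect to Wiener measure. Apply this conditionally on $Z_0$. Since the density of $\zeta_{t_0}$ is at most $(4\pi\lambda_rt_0)^{-d_z/2}$, Jensen's inequality and data processing give
$$\lambda_r\mathrm{Ent}(r^\sigma_{t_0})\le\lambda_r\mathrm{Ent}(r_{t_0})\le\tfrac14\mathbb E\int_0^{t_0}|b_t|^2\,\mathrm dt-\tfrac{d_z}2\lambda_r\log(4\pi\lambda_rt_0)\le C .$$
Grönwall's inequality in (7) now gives $|\theta_t|\le\rho_*$ on $[0,\tau]$, with $\rho_*$ independent of $\rho$. Choosing $\rho=\rho_*+1$ forces $\tau=T$. ∎

### C.3 Proof of Proposition 2

Let $\rho=\rho_*+1$. On $\{1,\dots,M\}$, let $X^M$ be the particle system and $\bar X_t=(\theta_t,(Z_{t,m})_m)$. Let $\tau$ be the first time that $|\theta^M_t|=\rho$, or $T$ if there is none. If $\tau<T$, then $|\theta^M_\tau-\theta_\tau|\ge1$. Therefore
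$$\mathbb E[1\wedge D_M]\le\frac CM+\mathbb E\Big[1_G\sup_{t\le\tau}\|X^M_t-\bar X_t\|^2\Big].\tag{8}$$
On $G$, both paths lie in $\mathcal B_{\rho,N}$ up to time $\tau$, for a deterministic $N$.

**(i)** Put $\hat q_t=q_{\bar X_t}$. The path $\bar X$ has residual
$$e_t=\mathsf b(\bar X_t;q_t)-\mathsf b(\bar X_t)+(\nu_t,0),$$
where
$$\nu_t=\frac1M\sum_m\nabla_\theta\Psi_{q_t}(\theta_t,Z_{t,m})-\int\nabla_\theta\Psi_{q_t}(\theta_t,z)\,r_t(\mathrm dz).$$
By independence, $\mathbb E|\nu_t|^2\le C/M$. Moreover, $\hat q_t(x)$ has mean $q_t(x)$ and variance at most $Bq_t(x)/M$. For $\delta\in[1/M,1/2]$, Proposition 6(d), applied to the flow, gives
$$\mathbb E\,\mathsf H^2(\hat q_t,q_t)\le\int\min\Big(\frac{\operatorname{Var}\hat q_t}{q_t},2q_t\Big)\le\int\min\Big(\frac BM,2q_t\Big)\le\delta\Lambda(\delta).$$
Proposition 6(b) then gives
$$\mathbb E\big[1_G\|e_t\|^2\big]\le\delta\Lambda(\delta)\qquad\text{for }1/M\le\delta\le1/2.\tag{9}$$
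Combining (4), (8) and (9) with $\delta=1/M$ proves (i).

**(ii)** Put $d_t=\|X^M_t-\bar X_t\|$ and $\varepsilon_t=\|\hat q_t-q_t\|_{L^2}+|\nu_t|$. The variance bounds above give $\mathbb E\varepsilon_t^2\le C/M$. Work on $G$ with $t\le\tau$.

Densities bounded by $B$ satisfy $\|q-\tilde q\|_{L^2}\le2\sqrt B\,\mathsf H(q,\tilde q)$. Hence, by Proposition 6(c),
$$\|q_{X^M_t}-q_t\|_{L^2}\le Cd_t+\varepsilon_t .$$
Now use $0\le f_\gamma''\le2/\gamma$ and Proposition 7(c,d). The drifts of $Z^M_{t,m}$ and $Z_{t,m}$ differ by at most
$$C\Xi_m|Z^M_{t,m}-Z_{t,m}|+C_\gamma\Xi_m^{\kappa+1}(d_t+\varepsilon_t).$$
By Cauchy–Schwarz in $m$, the drifts of $\theta^M_t$ and $\theta_t$ differ by at most $C_\gamma(d_t+\varepsilon_t)$. Grönwall's inequality for each particle gives
$$|Z^M_{t,m}-Z_{t,m}|\le C_\gamma e^{C\Xi_m}\int_0^t(d_s+\varepsilon_s)\,\mathrm ds .$$
Since $\beta>1$, the average of $e^{2C\Xi_m}$ is bounded on $G$. Thus $d_t\le C_\gamma\int_0^t(d_s+\varepsilon_s)\,\mathrm ds$, and so $\sup_{t\le\tau}d_t^2\le C_\gamma\int_0^T\varepsilon_s^2\,\mathrm ds$. Inserting this in (8) proves (ii).

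**(iii)** For a uniform kernel, Proposition 7(c) gives $\|\mathsf b(X)\|\le C(1+\|X\|)$ for all $X$. Hence there is no explosion, and $D_M\le CA$ with $A=\frac1M\sum_m\Xi_m^2$. Since $A\le\mathbb EA+1+(A-\mathbb EA)^2$,
$$\mathbb E\big[D_M1_{\{D_M>1\}}\big]\le C\,\mathbb P(D_M>1)+C\operatorname{Var}A\le C\,\mathbb E[1\wedge D_M]+C/M .$$
This proves (iii). ∎

### C.4 Proof of Proposition 3

Write the algorithm as $\widehat X_t=(\theta_0,\zeta_t)+\int_0^t\hat{\mathsf b}_s\,\mathrm ds$. By (2) and (13), $\hat{\mathsf b}_s$ is a conditionally unbiased estimate of $\mathsf b(\widehat X_{\underline s})$. Define $\rho$ and $\tau$ as in App. C.3, using $\widehat X$.

Let $A_s=\frac1L\sum_l\langle\epsilon_l\rangle^2$, computed from the samples of the step containing $s$. The variables $A_s^2$ are independent across steps, with bounded mean and variance. By Chebyshev's inequality, for a suitable $C$ the event $G'=\{\int_0^TA_s^2\,\mathrm ds\le C\}$ fails with probability $O(\eta)$.

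Before $\tau$, Assumption 2 and Proposition 7(b) bound the $Z$-component of $\hat{\mathsf b}_s$ by
$$CA_s\big(\langle\widehat Z_{\underline s}\rangle+(\mathsf E|\widehat Z_{\underline s}|^2)^{1/2}\big).$$
On $G\cap G'$, Grönwall's inequality therefore keeps $\widehat X$ in $\mathcal B_{\rho,N}$ up to $\tau$, for a deterministic $N$. Whenever $G$ holds and $\widehat X_{\underline s}\in\mathcal B_{\rho,N}$, the two components of $\hat{\mathsf b}_s$ are bounded by $CA_s$ and $CA_s\Xi$. Define
$$Y_t=1_G\int_0^t1\{\widehat X_{\underline s}\in\mathcal B_{\rho,N}\}\big(\hat{\mathsf b}_s-\mathsf b(\widehat X_{\underline s})\big)\,\mathrm ds .$$
Given the inputs, $Y$ linearly interpolates a martingale whose increments have second moment at most $C\eta^2$. Doob's inequality gives $\mathbb E\sup_t\|Y_t\|^2\le C\eta$.

On $G\cap G'$ and up to $\tau$, the path $\widehat X-Y$ lies in $\mathcal B_{C,C}$. Its residual is $\mathsf b(\widehat X_{\underline t})-\mathsf b(\widehat X_t-Y_t)$. The squared distance between these two arguments is at most
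$$C\big(\eta+\mathsf E|\zeta_t-\zeta_{\underline t}|^2+\|Y_t\|^2\big),$$
which has expectation at most $C\eta$. Take $\delta=1/M+\eta$, and apply (4) to $\widehat X-Y$ and $\bar X$. Their residuals are bounded by Proposition 6(c) and (9), respectively. This gives
$$\mathbb E\Big[1_{G\cap G'}\sup_{t\le\tau}\|\widehat X_t-\bar X_t\|^2\Big]\le\delta\Lambda(\delta).$$
Since $G\cap G'$ fails with probability at most $C\delta$, the argument for (8) completes the proof. ∎

### C.5 Proof of Proposition 4

All the flows lie in a common $\mathcal B_{\rho,N}$. Regard the $\gamma$-flow as a path with residual $e$ for the equation with $\gamma=0$. The two versions of $\nabla U_q$ differ by $\gamma^2(q+\gamma)^{-2}\nabla\log q$. Let $q$ be the mixture of the $\gamma$-flow at time $t$. By (13), Cauchy–Schwarz, and Propositions 7(b) and 6(d),
$$\|e_t\|^2\le C\int\frac{\gamma^4q}{(q+\gamma)^4}\langle x\rangle^2\le C\int\min(q,\gamma)\langle x\rangle^2\le\gamma\Lambda(\gamma).$$
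Now apply (4) with $\delta=\gamma$. ∎

### C.6 Regularity of the drift

We use throughout that $uf_\gamma''(u)=1-\gamma^2/(u+\gamma)^2\in[0,1]$.

**Proof of Proposition 6.** Write $q=q_X$ and $q'=q_{X'}$. We begin with two tail estimates.

For $R=(2\alpha^{-1}\log1/\delta)^{1/\beta}$, admissibility gives $\mathsf E[\Xi^41_{\{\Xi>R\}}]\le C\delta$. Since $|Z-Z'|\le2N\Xi$,
$$\mathsf E\big[\Xi^j|Z-Z'|^2\big]\le R^j\|X-X'\|^2+C\delta,\qquad j=1,2.\tag{10}$$
Next, Assumption 2 gives $|\phi_X(\epsilon)|\le C\Xi\langle\epsilon\rangle$, so $|\phi_X(\epsilon)|^{1/2}\le C(\Xi+\langle\epsilon\rangle)$. Both terms have exponential moments, and hence $\int e^{\sqrt{|x|}/C}q\le C$. With $R'=C\log^2(1/\delta)$, it follows that
$$\int_{|x|>R'}\langle x\rangle^4q\,\mathrm dx\le C\delta.\tag{11}$$
Splitting the integral in (d) at $|x|=R'$ proves (d).

*(a)* As $f'_\gamma$ is increasing,
$$0\le\int(U_q-U_{q'})(q-q')=\mathsf E\big[\Psi_q(X)-\Psi_q(X')+\Psi_{q'}(X')-\Psi_{q'}(X)\big].$$
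Expand $\Psi_q$ to first order about $X$, and $\Psi_{q'}$ about $X'$. By Proposition 7(c), each remainder is at most $C\Xi(\Xi^\kappa|\theta-\theta'|+|Z-Z'|)^2$ in absolute value. Therefore
$$-\mathsf E\big[(\nabla\Psi_q(X)-\nabla\Psi_{q'}(X'))\cdot(X-X')\big]\le C|\theta-\theta'|^2+C\,\mathsf E\big[\Xi|Z-Z'|^2\big].$$
The remaining terms of $\mathsf b$ are Lipschitz, so (10) proves (a).

*(b)* Put $\ell=\log(q/\tilde q)$. Then $|U_q-U_{\tilde q}|\le|\ell|$, and $|\ell(x)|\le C\langle x\rangle^2$ by Proposition 7(b). Proposition 7(d), with Cauchy–Schwarz for the $\theta$-component, gives
$$\|\mathsf b(X)-\mathsf b(X;\tilde q)\|^2\le C\,\mathsf E\int k_X\ell^2=C\int q\ell^2 .$$
The inequality $|1-e^{-t}|\ge|t|/(1+|t|)$ at $t=\ell/2$ yields
$$\sqrt q\,|\ell|\le(2+|\ell|)\,\big|\sqrt q-\sqrt{\tilde q}\big| .$$
Use this on $\{|x|\le R'\}$, and (11) elsewhere. We obtain $\int q\ell^2\le C(1+R')^4\mathsf H^2(q,\tilde q)+C\delta$, which proves (b).

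*(c)* Differentiate $\sqrt{k_w}$ along the segment from $X$ to $X'$. Minkowski's inequality and Proposition 7(a) give
$$\mathsf H(k_X,k_{X'})\le C\big(\Xi^\kappa|\theta-\theta'|+|Z-Z'|\big).$$
Joint convexity of $\mathsf H^2$ proves the first claim. For the second, Proposition 7(c) and Cauchy–Schwarz give
$$\|\mathsf b(X;q')-\mathsf b(X';q')\|^2\le C\|X-X'\|^2+C\,\mathsf E\big[\Xi^2|Z-Z'|^2\big].$$
Combine this with (10), and with (b) for $\tilde q=q'$. ∎

**Proof of Proposition 7.** Write $x=\phi_w(\epsilon)$, and let $J$ be the Jacobian of $\phi_w$ in $\epsilon$. Integrating Assumption 2 from $(0,0)$ to $(\theta,0)$, and then to $(\theta,z)$, gives
$$|x|+|J|\le C\langle w\rangle\langle\epsilon\rangle .$$
Since $\phi_w^{-1}$ is $K_\rho$-Lipschitz, we also have $|\epsilon|\le C(|x|+\langle w\rangle)$.

*(a)* The density is $k_w(x)=e^{-h(\epsilon)}/|\det J|$, which is $C^1$ in $(w,x)$. Put $h_*=\inf h$ and $B=K_\rho^{d_x}e^{1-h_*}$. Then
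$$1+h(\epsilon)-h_*\le\log\big(B/k_w(x)\big)\le C(\langle x\rangle+|w|)^2 .$$
Moreover $|\nabla_\epsilon\log|\det J||\le C$. At fixed $x$, we have $\partial_i\epsilon=-J^{-1}\partial_i\phi$, so $|\partial_i\epsilon|\le Cc_i\langle\epsilon\rangle$. Hence
$$\partial_i\log k_w=-\big(\nabla h+\nabla_\epsilon\log|\det J|\big)\cdot\partial_i\epsilon-\operatorname{tr}(J^{-1}\partial_iJ)$$
is bounded by $Cc_i\langle\epsilon\rangle^2$. This proves (a).

*(b)* A function with $K$-Lipschitz gradient satisfies $|\nabla h|^2\le2K(h-h_*)$. Therefore
$$|\nabla_x\log k_w|^2\le C(1+|\nabla h|^2)\le C\log(B/k_w).$$
In particular $\nabla_xk_w$ is bounded, so $q$ is $C^1$. Write $k=k_{(\theta',z')}(x)$, and integrate over $z'\sim r$. Cauchy–Schwarz and the concavity of $u\log(B/u)$ give
$$|\nabla q|^2\le Cq\int k\log(B/k)\,\mathrm dr\le Cq^2\log(B/q).\tag{12}$$
Finally, Jensen's inequality gives $\log(B/q)\le\int\log(B/k)\,\mathrm dr\le C(\langle x\rangle+\mathfrak m)^2$.

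*(c)* By (b) and Assumption 1,
$$|\nabla U_q(x)|\le C(\langle x\rangle+\mathfrak m)\le C(\langle w\rangle+\mathfrak m)\langle\epsilon\rangle .$$
Let $v_i(w,x)=(\partial_i\phi_w)(\phi_w^{-1}(x))$. Assumption 2 and the bound on $\partial_j\epsilon$ give $|v_i|\le Cc_i\langle\epsilon\rangle$ and $|\partial_jv_i|\le Cc_ic_j\langle\epsilon\rangle^2$. Differentiate $\Psi_q(w)=\int U_q(\phi_w(\epsilon))p_k(\epsilon)\,\mathrm d\epsilon$ once, return to the variable $x$, and differentiate again:
$$\partial_i\Psi_q=\int k_w\,v_i\cdot\nabla U_q\,\mathrm dx,\qquad\partial_j\partial_i\Psi_q=\int k_w\big(\partial_jv_i+v_i\,\partial_j\log k_w\big)\cdot\nabla U_q\,\mathrm dx.\tag{13}$$
For $w$ in a compact set, $\langle x\rangle$ and $\langle\epsilon\rangle$ are comparable, so the integrands decay exponentially, uniformly in $w$. This justifies the differentiations and shows that the derivatives are continuous. The stated bounds follow because $p_k$ has moments of all orders.

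*(d)* By the same domination, $\partial_i\Psi_q=\int k_w(\partial_i\log k_w)U_q$. Subtract the corresponding formula for $\tilde q$, and apply Cauchy–Schwarz and (a). ∎

## D Proofs in Section 4

**Proof of Proposition 5.** The first inequality follows from exchangeability. The estimates below hold for all sufficiently large $M_1$, uniformly in $j$.

**The initial law.** Put
$$M_{j+1}=2^{M_j},\qquad R_j=8(\log M_j)^{1/\beta},\qquad n_j=e^{R_j/1000}.$$
Then $8\sqrt{\log M_j}\le R_j\le8\log M_j$ and $n_j\le M_j^{0.008}$. Let $r_0$ give mass $n_j/M_j$ to $(R_j,0)$ and mass $1/M_j$ to each of $(R_j,\pm1)$, for every $j\ge1$. Place the remaining mass at the origin. Atoms of index $j$ satisfy $|z|^\beta\le81\log M_j$, so
$$\int e^{|z|^\beta/200}\,\mathrm dr_0\le1+\sum_j3M_j^{-1/2}\le2 .$$

Fix $j$, and write $M=M_j$ and $R=R_j$. Consider the event on which:

- exactly one particle starts at $(R,-1)$;
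- none starts at $(R,1)$ or at an atom of larger index;
- the number $n$ starting at $(R,0)$ lies in $[n_j/2,2n_j]$.

Atoms of larger index have total mass $o(1/M)$. The first two conditions therefore have joint probability $e^{-2}+o(1)$. The third has probability $1-o(1)$ by Chebyshev's inequality. So the event has probability at least $1/10$, and we now work on it. Call the $n+1$ particles of index $j$ *far*, and the others *near*. The near particles start within distance $o(R)$ of the origin.

**The dynamics.** Write $z_m=(s_m,u_m)$ for the particles, $\mu_m=\mu(z_m)$, and $\varphi_m$ for the density of $\mathcal N(\mu_m,I)$. Since $\nabla U_q=\sum_l\varphi_l\mu_l/\sum_l\varphi_l$, the particle system is
$$\dot s_m=-F_{m,1},\qquad\dot u_m=F_{m,1}\sin u_m-F_{m,2},$$
where
$$F_m=\sum_l\pi_{ml}\mu_l,\qquad\pi_{ml}=\int\frac{\varphi_m\varphi_l}{\sum_i\varphi_i}\,\mathrm dx .$$
The weights $\pi_{ml}$ are nonnegative and sum to one in $l$. Thus $|\dot z_m|\le2(1+\max_l|z_l|)$. By Grönwall's inequality, all speeds are at most $4R$ on $[0,T]$, so no particle moves more than $R/25$.

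It follows that far particles have $s_m\ge0.9R$ and $\mu_{m,1}\ge0.9R$, while near particles have $|\mu_l|\le R/10$. For $m$ far and $l$ near,
$$\pi_{ml}\le\int\sqrt{\varphi_m\varphi_l}=e^{-|\mu_m-\mu_l|^2/8}\le e^{-R^2/32}\le M^{-2}.$$
Hence, for every far particle, $F_{m,1}\ge R/2$, and the near particles contribute at most $R/M$ to $|F_{m,2}|$.

**The cluster leaves the axis.** By uniqueness, the $n$ particles starting at $(R,0)$ move together. Let $u$ be their second coordinate, and $v$ that of the remaining far particle. For far particles, $|F_{m,2}|\le\max(|u|,|v|)+1$. Since $\sin4<-3/4$, the velocity of $(u,v)$ points inward on the boundary of $[-4,4]^2$, so $(u,v)$ stays in this square. At $v=-1$ we have $\dot v\le-(R/2)\sin1+5<0$. Thus $v\le-1$ throughout.

Let $\pi_*$ be the weight that a cluster particle gives to the remaining far particle. Whenever $0\le u\le1$,
$$\dot u\ge\frac R2\sin u-u+\pi_*-\frac RM\ge\frac R3u+\pi_*-\frac RM.\tag{14}$$

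For $t\le1/R$, the two far means are within distance $18$, since $\mu$ is $2$-Lipschitz. On the unit ball about the cluster mean, we have $\sum_i\varphi_i\le n+1+Me^{-R^2/32}\le3n$. Integrating over this ball gives $\pi_*\ge2c/n$ for an absolute constant $c\in(0,1)$. As $R/M\le c/n$ and $u(0)=0$, inequality (14) yields
$$u(1/R)\ge u_*:=\frac{c}{nR}\ge\frac{12}{M}.$$
Whenever $u_*\le u\le1$, inequality (14) gives $\dot u\ge Ru/4$. Since $n\le2e^{R/1000}$,
$$u(T)\ge\min\big\{1,\ u_*e^{R/400-1/4}\big\}=1 .$$
By exchangeability,
$$\mathbb P\big(Z^M_{T,1}\in\{s\ge0.9R,\ u\ge1\}\big)\ge\frac{n_j}{20M}.\tag{15}$$

**Comparison with the flow.** The model and $r_0$ are invariant under $(s,u)\mapsto(s,-u)$. By uniqueness in Proposition 1, the flow commutes with this reflection, so atoms starting on $\{u=0\}$ remain there. The growth bound gives $|Z_T|\le C\langle Z_0\rangle$, with $C$ independent of $M_1$. Hence atoms of index smaller than $j$ remain within distance $o(R)$ of the origin. Only the atoms $(R,\pm1)$ and those of larger index can reach $\{s>R/2,\ u>0\}$, so
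$$r_T\big(\{s>R/2,\ u>0\}\big)\le3/M.\tag{16}$$

The set in (15) is at distance at least one from the complement of the set in (16). Every coupling of the two laws must therefore move mass at least $(n_j/20-3)/M$ by at least one. Since $n_j=\exp((\log M)^{1/\beta}/125)$,
$$\mathsf W_2^2\big(\mathrm{Law}(Z^M_{T,1}),r_T\big)\ge\frac{n_j/20-3}{M}\ge\frac{\exp\big((\log M)^{1/\beta}/200\big)}{M}$$
for every $M\in\{M_1,M_2,\dots\}$. ∎
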